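# Walks on level-sets and the integrality gaps of group Steiner problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We give a randomized algorithm that threads one walk through samples from $k$ prescribed distributions on the vertices of an undirected graph. The set of distributions already served is kept uniform on a level-set of $\{0,1\}^k$. If the distributions are reached by $k$ flows from a common source distribution, the expected use of each edge is at most a constant times the Euclidean norm of the flows on it. With matching constructions, this determines the worst-case integrality gap of the standard cut relaxation, over edge-weighted undirected graphs of unrestricted size, for two problems. The gap is (a) $\Theta(k^{1/3})$ for Group Steiner Tree with $k$ groups, and (b) $\Theta(k^{1/2})$ for Group Steiner Forest with $k$ pairs of groups. The upper bounds come from rounding algorithms that run in expected polynomial time; the lower bounds use graphs of size exponential in a power of $k$. It follows that (c) the worst-case ratio between root-to-group connectivity and fractional packing of group Steiner trees is $\Theta(k^{1/3})$.*

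## 1. Introduction

We study a sampling problem on graphs, and use it to determine the strength of two basic linear programming (LP) relaxations in network design. The problem is the following. We are given an undirected graph $G=(V,E)$, probability distributions $\sigma,\mu_1,\ldots,\mu_k$ on $V$, and for each $i$ a flow $f_i$ that carries $\sigma$ to $\mu_i$. We want one sample from each $\mu_i$, with any joint distribution we like, and a short walk through all the samples. Following the flows one at a time uses edge $e$ about $\sum_i |f_i(e)|$ times. How much of this travel can be shared?

We show how to generate vertices $X_0,X_1,\ldots,X_k$ and a walk with the following properties:

**(W1)** $X_0$ has distribution $\sigma$, and $X_i$ has distribution $\mu_i$ for each $i\ge 1$;

**(W2)** with probability one, the walk starts at $X_0$ and visits every $X_i$; and

**(W3)** the expected number of traversals of each edge $e$ is at most $6\,(\sum_i f_i(e)^2)^{1/2}$.

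The walk serves the indices in a random order. After $t$ steps, the set of indices served is uniform on the level-set $W_t(k)$, which we identify with the family of $t$-element subsets of $[k]=\{1,\ldots,k\}$. This makes the flows cancel as a sum with random signs does. Averaging over a uniformly random initial segment is an idea familiar from the Shapley value [15]. Our applications are as follows.

**(a). Group Steiner Tree.** The input is an undirected graph on $n$ vertices with edge costs $c_e\ge0$, a root $r$, and groups $S_1,\ldots,S_k\subseteq V$. We seek a cheapest tree that contains $r$ and meets every group. Let $N=\max_i|S_i|$, and let $\delta(U)$ be the set of edges leaving $U\subseteq V$. The standard relaxation minimizes $\sum_e c_ex_e$ over $x\geq 0$, subject to

$$\sum_{e\in\delta(U)}x_e\ \ge\ 1\quad\text{whenever } r\in U \text{ and } U\cap S_i=\emptyset\text{ for some } i. \tag{1}$$

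Garg, Konjevod and Ravi [9] round this LP on trees with a loss of $O(\log N\log k)$. Tree embeddings [8] extend this to general graphs at the price of a further factor $O(\log n)$. Srinivasan [16] took up the question of whether the factor $\log N$ is needed, and removed it for certain families of trees by rounding with distributions on level-sets. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [11] then proved an $\Omega(\log^2k)$ gap on trees. Their bound is a function of $k$, so it leaves open whether rounding must lose anything that depends on $N$ or $n$. For general graphs, the only earlier bounds in terms of $k$ alone that we know are this $\Omega(\log^2 k)$ and the trivial upper bound $k$.

We settle the question for general graphs: the worst-case gap lies between $k^{1/3}/800$ and $144\,k^{1/3}$ (Theorems 3.1 and 4.2). The lower-bound instances have $2^{O(k^{2/3}\log k)}$ vertices. Hence, for fixed $\alpha<1/2$, no bound of the form $k^{o(1)}(\log N)^{\alpha}$ or $k^{o(1)}(\log n)^{\alpha}$ holds on general graphs.

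These are results about the relaxation, and they do not improve the best approximation ratio. Belgi and Nutov [4], improving a bound of Hajiaghayi and Yun, recently gave a polynomial-time $O(\log^2k)$–approximation for every $n$, which nearly matches the hardness result of [12]. Our lower bound shows that no such guarantee can hold relative to the optimum of (1).

A polynomial gap was known for *directed* Steiner trees, where Zosin and Khuller [17] proved a bound of $\Omega(\sqrt k)$. We borrow from their example the idea of vertices that hold many terminals and exchange them one at a time. In place of edge directions we use a randomly labeled graph of high girth. That part was suggested by the $\Theta(\sqrt s)$ projection constant of $\ell_1^s$ [10], and by lower bounds for Lipschitz extension [13] and $0$-extension [5].

**(b). Group Steiner Forest.** Here there is no root. We are given $k$ pairs $(S_i,T_i)$ of vertex sets, and seek a cheapest subgraph that contains an $S_i$–$T_i$ path for every $i$. This problem is also called generalized connectivity [3]. Its relaxation has the same objective as before, with the constraints

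$$\sum_{e\in\delta(U)}x_e\ \ge\ 1\quad\text{whenever } S_i\subseteq U \text{ and } U\cap T_i=\emptyset\text{ for some } i. \tag{2}$$

Chekuri, Even, Gupta and Segev [6] bound the gap by a polynomial in $\log n$ and $\log k$, and an $O(\log^3k)$–approximation appears in [4]. We show that the worst-case gap, over graphs of all sizes, is $\Theta(\sqrt k)$ (Theorems 3.2 and 4.1). The extra difficulty in rounding is that $S_i$ and $T_i$ must be reached in the same component. We handle it with a version of the walk that visits them alternately.

**(c). Tree packing and multicast.** Suppose the edges have capacities, and every cut separating the root from a group has capacity at least $\lambda$. Then group Steiner trees can be packed fractionally to a total of $\Omega(\lambda/k^{1/3})$, and this is best possible in general. Agarwal and Charikar [1] connected such gaps to the benefit of network coding. For ordinary multicast in undirected networks, that benefit is at most a factor of $2$ [14]. If each of $k$ receivers listens at a set of vertices and does not relay, the worst-case benefit is $\Theta(k^{1/3})$; see §4.3.

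The sampling algorithm is developed in §2 and applied to rounding in §3. The lower bounds are proved in §4.

## 2. The sampling algorithm

Fix a reference orientation of the edges. A *flow* is a vector $f\in\mathbb R^E$, where a negative value means flow against the orientation. It *carries $\mu$ to $\nu$* if its net inflow at each vertex $v$ is $\nu(v)-\mu(v)$. For a flow $f$ and for a sequence of flows, define

$$\|f\|=\sum_e c_e|f(e)|,\qquad Q(f_1,\ldots,f_k)=\sum_e c_e\Big(\sum_i f_i(e)^2\Big)^{1/2}.$$

The cost of a walk counts edges with multiplicity. Thus (W3) bounds the expected cost by $6Q(f_1,\ldots,f_k)$. Statements about running time assume rational inputs and refer to expected time.

### 2.1. The basic step

Suppose $f$ carries a distribution $\mu$ to a distribution $\nu$. Decompose $f$ into weighted cycles and paths that follow its direction, with the paths running from vertices where $\mu>\nu$ to vertices where $\nu>\mu$. Discard the cycles, and add the empty path at each $v$ with weight $\min\{\mu(v),\nu(v)\}$. The result is a probability distribution on paths. Its first vertex has law $\mu$, and its last vertex has law $\nu$.

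To *move along $f$* from a vertex $v$, we use fresh randomness to sample from this distribution conditioned on starting at $v$, and we traverse the sampled path. This has the following property.

**(B)** If the starting vertex has law $\mu$, then the final vertex has law $\nu$, and each edge $e$ is traversed at most $|f(e)|$ times in expectation.

We will move along the difference between the average of the unserved flows and the average of the served ones. For numbers or flows $a_1,\ldots,a_k$ and a set $R\subseteq[k]$, let $a_R$ be the average of the $a_i$ with $i\in R$, and let $a_\emptyset=0$. Write $\bar R=[k]\setminus R$.

**Lemma 2.1** *Let $\gamma_0=\gamma_k=1$, and let $\gamma_t=\sqrt{2/(t(k-t))}$ for $0<t<k$. If $R$ is uniform on $W_t(k)$, then for any reals $a_1,\ldots,a_k$,*

$$\mathbf E\,|a_{\bar R}-a_R|\ \le\ \gamma_t\Big(\sum_i a_i^2\Big)^{1/2}.$$

*Moreover, $\sum_{t=0}^{k-1}\gamma_t\le6$ and $\sum_{t=0}^{k}\gamma_t\le7$.*

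**Proof.** Let $a=a_{[k]}$. If $t\in\{0,k\}$, the left side is $|a|$ and the bound is clear. Otherwise,

$$a_{\bar R}-a_R=\frac{k}{t(k-t)}\Big(ta-\sum_{i\in R}a_i\Big).$$

Under sampling without replacement, $\sum_{i\in R}a_i$ has mean $ta$ and variance $\frac{t(k-t)}{k(k-1)}\sum_i(a_i-a)^2$. Hence

$$\mathbf E\,(a_{\bar R}-a_R)^2=\frac{k}{(k-1)\,t(k-t)}\sum_i(a_i-a)^2\ \le\ \gamma_t^2\sum_ia_i^2,$$

which gives the first claim. By convexity,

$$\sum_{t=1}^{k-1}\frac1{\sqrt{t(k-t)}}\ \le\ \int_0^k\frac{dy}{\sqrt{y(k-y)}}=\pi .$$

The second claim follows, since $\pi\sqrt2<5$. □

### 2.2. Algorithm and analysis

For nonempty $R$, let $\mu_R$ be the average of the $\mu_i$ with $i\in R$. For distributions we use the convention $\mu_\emptyset=\sigma$. Then $f_R$ carries $\sigma$ to $\mu_R$ for every $R$, so $f_{\bar R}-f_R$ carries $\mu_R$ to $\mu_{\bar R}$.

The algorithm starts with $R=\emptyset$, at a vertex $X_0$ drawn from $\sigma$. It performs the following step $k$ times.

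1. Move along $f_{\bar R}-f_R$, and let $v$ be the vertex reached.
2. Choose $j\in\bar R$ with probability proportional to $\mu_j(v)$.
3. Set $X_j=v$ and add $j$ to $R$.

**Theorem 2.1** *Suppose $f_i$ carries $\sigma$ to $\mu_i$ for each $i\in[k]$. Then the algorithm runs in polynomial time and satisfies (W1), (W2) and (W3).*

**Proof.** We show by induction that after $t$ steps, $R$ is uniform on $W_t(k)$, and the current vertex has law $\mu_R$ conditional on $R$. The conditioning here is on the set $R$ only, and not on the order in which it was built.

This holds for $t=0$. Assume it for some $t<k$. By (B), the vertex reached in the next step has law $\mu_{\bar R}$ given $R$. Therefore, for $j\notin R$,

$$\Pr[\text{the step reaches } v\text{ and chooses } j\mid R]=\frac{\mu_j(v)}{k-t}. \tag{3}$$

A set $R'\in W_{t+1}(k)$ can arise from $R'\setminus\{j\}$ for any $j\in R'$. So the probability that the step ends with the set $R'$ and the vertex $v$ is

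$$\sum_{j\in R'}\binom kt^{-1}\frac{\mu_j(v)}{k-t}=\binom k{t+1}^{-1}\mu_{R'}(v).$$

This completes the induction.

After $t$ steps, a given $j$ lies outside $R$ with probability $(k-t)/k$. By (3), the probability that $j$ is chosen in step $t+1$ with $X_j=v$ is $\mu_j(v)/k$. Summing over $t$ proves (W1). Property (W2) is immediate. Finally, by (B) and Lemma 2.1, step $t+1$ traverses $e$ at most $\gamma_t(\sum_if_i(e)^2)^{1/2}$ times in expectation. Summing over $t$ proves (W3). □

### 2.3. An alternating version

For application (b), each index has two targets, and one walk must reach both. We attach to each index a sign that records which target is due next.

**Theorem 2.2** *Let $J\ge1$ be an integer and let $p=2^{1-J}$. Let $\sigma$ and $\rho_i,\nu_i^+,\nu_i^-$ ($i\in[k]$) be distributions on $V$, with $p\rho_i\le\sigma$ pointwise. Suppose $g_i^{\pm}$ carries $\rho_i$ to $\nu_i^{\pm}$, and let*

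$$Q^*=\max_{w\in\{+,-\}^k}Q(g_1^{w_1},\ldots,g_k^{w_k}).$$

*In time polynomial in the input size and $2^J$, we can sample a collection of walks of expected total cost at most $14JQ^*$ with the following property. For each $i$, with probability at least $1-1/e$, a single walk of the collection meets the supports of both $\nu_i^+$ and $\nu_i^-$.*

**Proof.** Define

$$\mu_i^{\pm}=(\sigma-p\rho_i)+p\nu_i^{\pm},\qquad f_i^{\pm}=p\,g_i^{\pm}.$$

Each $\mu_i^\pm$ is a distribution, and $f_i^\pm$ carries $\sigma$ to it. For a sign vector $w$, let $\mu^w_R$ and $f^w_R$ be the averages of §2.2 formed from the $\mu_i^{w_i}$ and the $f_i^{w_i}$.

We maintain a current vertex, a set $R$, and signs $z\in\{+,-\}^k$. Throughout, $w$ denotes the vector obtained from $z$ by reversing the signs in $R$. A *round* starts with $R=\emptyset$ and performs the following step $k$ times.

1. Move along $f^w_{\bar R}-f^w_R$, which carries $\mu_R^w$ to $\mu_{\bar R}^w$. Let $v$ be the vertex reached.
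2. Choose $j\in\bar R$ with probability proportional to $\mu_j^{z_j}(v)$.
3. With probability $p\nu_j^{z_j}(v)/\mu_j^{z_j}(v)$, *flip* $j$, that is, replace $z_j$ by $-z_j$. In either case, add $j$ to $R$.

The round ends with one more move, along $-f^w_{[k]}$.

Suppose that at the start of a round, $z$ is uniform and the current vertex is an independent sample from $\sigma$. We claim that after $t$ steps, $(R,z)$ is uniform on $W_t(k)\times\{+,-\}^k$, and the current vertex has law $\mu^w_R$ given $(R,z)$.

Assume this for some $t<k$. Fix $R'\in W_{t+1}(k)$, signs $z'$, a vertex $v$ and an index $j\in R'$. The next step can produce $(R',z',v)$ by choosing $j$ in two ways:

- It starts from $(R'\setminus\{j\},z')$ and does not flip. The conditional probability of this is $(\sigma(v)-p\rho_j(v))/(k-t)$.
- It starts from the same pair with the $j$th sign reversed, and flips. The conditional probability of this is $p\nu_j^{-z'_j}(v)/(k-t)$.

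The two starting pairs are equally likely, and the two conditional probabilities add up to $\mu_j^{-z_j'}(v)/(k-t)$. Summing over $j\in R'$, as in Theorem 2.1, proves the claim for $t+1$.

The claim has three consequences. First, after the closing move, $z$ is again uniform and the current vertex is an independent sample from $\sigma$. Consecutive rounds therefore form a stationary process. Second, a given index is flipped with probability $p/k$ in each step, and at most once in a round. So it is flipped with probability exactly $p$ in a round. Third, before each move, $w$ is uniform and independent of $R$. Applying (B) and Lemma 2.1 conditional on $w$ shows that the expected cost of a round is at most $7pQ^*$.

A *run of length $t$* is the walk formed by $t$ consecutive rounds, started from the stationary distribution. For each $h=1,\ldots,J$, we output $2^{J-h}$ runs of length $2^h$. All these runs are independent. They contain $J2^J$ rounds, so their expected total cost is at most $J2^J\cdot7pQ^*=14JQ^*$.

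Fix $i$. A flip of $i$ takes place in the support of $\nu_i^{z_i}$ and reverses $z_i$. Hence a run that flips $i$ at least twice meets both supports. Let $\alpha_t$ and $\beta_t$ be the probabilities that a run of length $t$ flips $i$ at least once and at least twice, respectively. Applying inclusion–exclusion to the two halves of a run, and using stationarity, gives $\beta_{2t}\ge2\alpha_t-\alpha_{2t}$. Thus

$$\sum_{h=1}^J2^{J-h}\beta_{2^h}\ \ge\ \sum_{h=1}^J\big(2^{J-h+1}\alpha_{2^{h-1}}-2^{J-h}\alpha_{2^h}\big)=2^Jp-\alpha_{2^J}\ \ge\ 1.$$

The left side is the sum of the success probabilities of all the runs. By independence, they all fail with probability at most $1/e$. □

## 3. Applications to rounding

In this section, $x$ is any feasible solution of (1) or (2), and $L=\sum_ec_ex_e$. By the max-flow min-cut theorem and path decomposition, each $i$ has a random simple path $P_i$ with

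$$\Pr[e\in P_i]\le x_e\quad\text{for all } e.$$

The path joins $r$ to $S_i$ in the case of (1), and $S_i$ to $T_i$ in the case of (2). Its distribution has polynomial-size support and can be computed. Its cost $c(P_i)$ has mean at most $L$, so $\Pr[c(P_i)\le2L]\ge1/2$. If $L=0$, these paths already give a solution of cost zero, so we assume $L>0$.

Short flows that respect the capacities have a small value of $Q$. Precisely, if $|g_i(e)|\le Mx_e$ and $\|g_i\|\le\ell$ for all $i$ and $e$, then the Cauchy–Schwarz inequality gives

$$Q(g_1,\ldots,g_k)\ \le\ \sum_e\sqrt{Mc_ex_e}\,\Big(c_e\sum_i|g_i(e)|\Big)^{1/2}\ \le\ \sqrt{MLk\ell}. \tag{4}$$

### 3.1. Group Steiner Tree

We keep only a short final portion of each $P_i$. These portions no longer start at a common vertex. However, if we cut at a random point, the laws of their starting vertices are all dominated by a small multiple of one distribution $\sigma$.

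**Lemma 3.1** *Given a feasible solution of (1) of cost $L$, we can sample in polynomial time a walk from $r$ that has expected cost at most $4L$ and meets each group with probability at least $1/(12k^{1/3})$.*

**Proof.** Let $K=\lceil k^{1/3}\rceil$ and $\ell=L/K$. Let $B$ be the set of vertices within distance $2L$ of $r$. Define

$$\sigma(v)=\frac1{3L}\sum_{e\ni v}c_ex_e\quad\text{for } v\in B\setminus\{r\}.$$

These values add up to at most $2/3$. Put the remaining mass on $r$.

Choose $\xi$ uniformly from $[0,\ell]$, independently of $P_i$. Let $P_i'$ be the longest final segment of $P_i$ whose cost is at most $\xi$; it may have no edges. Let $A_i$ be the event $c(P_i)\le 2L$, and define

$$\rho_i(v)=\Pr[A_i,\ P_i'\text{ starts at } v],\qquad \nu_i(v)=\Pr[A_i,\ P'_i\text{ ends at } v].$$

Let $g_i$ be the expectation of the flow that sends one unit along $P_i'$ when $A_i$ holds, and is zero otherwise. Its net inflow is $\nu_i-\rho_i$. Also, $|g_i(e)|\le x_e$, $\|g_i\|\le\ell$ and $\nu_i(S_i)\ge1/2$.

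We claim that $\rho_i\le3K\sigma$. This holds at $r$ because $\sigma(r)\ge1/3$, and it holds outside $B$ because $\rho_i$ vanishes there. Suppose $P_i'$ starts at $v\in B\setminus\{r\}$. Then some edge $e\ni v$ immediately precedes $P_i'$ on $P_i$. Given a path $P_i$ containing $e$, this requires $\xi$ to fall in an interval of length $c_e$. Hence

$$\rho_i(v)\le\sum_{e\ni v}x_e\cdot\frac{c_e}{\ell}=3K\sigma(v).$$

It follows that $\mu_i=\sigma+(\nu_i-\rho_i)/(3K)$ is a distribution, with $\mu_i(S_i)\ge1/(6K)$. The flow $f_i=g_i/(3K)$ carries $\sigma$ to $\mu_i$. By (4) and $K^3\ge k$,

$$Q(f_1,\ldots,f_k)\ \le\ \frac{L\sqrt{k/K}}{3K}\ \le\ \frac L3 .$$

Apply Theorem 2.1, and precede its walk by a shortest path from $r$ to $X_0\in B$. The expected cost is at most $2L+6\cdot L/3=4L$. By (W1), $X_i\in S_i$ with probability at least $1/(6K)\ge1/(12k^{1/3})$. □

**Theorem 3.1** *On any undirected graph with nonnegative edge costs, a feasible solution of (1) of cost $L$ can be rounded, in expected polynomial time, to a group Steiner tree of expected cost at most $144\,k^{1/3}L$.*

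**Proof.** Apply Lemma 3.1 repeatedly, each time to the groups not yet met; the same $x$ remains feasible. Output a spanning tree of the union of the walks.

Let $k_t$ be the number of groups not met after $t$ applications. Conditional on the past, if $k_t>0$, then $\mathbf E[k_t-k_{t+1}]\ge k_t^{2/3}/12$. By concavity of the cube root,

$$\mathbf E\big[k_t^{1/3}-k_{t+1}^{1/3}\big]\ \ge\ \frac{\mathbf E[k_t-k_{t+1}]}{3k_t^{2/3}}\ \ge\ \frac1{36}.$$

Removing the conditioning and summing over $t$ gives $\sum_t\Pr[k_t>0]\le36k^{1/3}$. Each application has conditional expected cost at most $4L$, and the theorem follows. □

### 3.2. Group Steiner Forest

**Theorem 3.2** *On any undirected graph with nonnegative edge costs, a feasible solution of (2) of cost $L$ can be rounded, in expected polynomial time, to a subgraph that connects all $k$ pairs and has expected cost $O(\sqrt k\,L)$.*

**Proof.** Buy a shortest path for every pair at distance at most $L/\sqrt k$. This costs at most $\sqrt k\,L$.

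For integers $b\ge0$, let $M_b=2(b+1)(b+2)$, so that $\sum_b1/M_b=1/2$. For each remaining pair, $c(P_i)$ lies in $(0,2L]$ with probability at least $1/2$. We can therefore assign the pair to a *class* $b$ such that

$$\Pr\big[\,2^{-b}L<c(P_i)\le2^{1-b}L\,\big]\ \ge\ 1/M_b. \tag{5}$$

Only classes with $2^b<2\sqrt k$ occur.

Fix a class $b$, and consider any $k'$ of its pairs. Condition each $P_i$ on the event in (5), so that now $\Pr[e\in P_i]\le M_bx_e$. Choose an edge of $P_i$ with probability proportional to its cost, and then choose one of its two endpoints uniformly. Let $\rho_i$ be the law of the chosen vertex. Let $\nu_i^+$ and $\nu_i^-$ be the laws of the ends of $P_i$ in $S_i$ and in $T_i$. Let $g_i^{\pm}$ be the expected unit flow along $P_i$ from the chosen vertex to the corresponding end.

With the distribution $\sigma(v)=\sum_{e\ni v}c_ex_e/(2L)$, we have

$$\rho_i(v)\ \le\ \sum_{e\ni v}M_bx_e\cdot\frac{c_e}{2^{-b}L}\cdot\frac12\ =\ 2^bM_b\,\sigma(v).$$

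So Theorem 2.2 applies with $J_b=1+\lceil\log_2(2^bM_b)\rceil=O(b+1)$, and $2^{J_b}$ is polynomial in $k$. By (4),

$$Q^*\le L\sqrt{2^{1-b}M_b\,k'}.$$

We thus connect each of the $k'$ pairs with probability at least $1-1/e$, at expected cost $O((b+1)^22^{-b/2}\sqrt{k'}\,L)$.

Repeat this on the pairs of the class that are still unconnected. After $t$ repetitions, Jensen's inequality gives $\mathbf E\sqrt{k'}\le e^{-t/2}\sqrt k$. The whole class is therefore connected at expected cost $O((b+1)^22^{-b/2}\sqrt k\,L)$. The sum over $b$ is $O(\sqrt k\,L)$. □

## 4. Matching lower bounds

We build a graph whose vertices carry $s$ counters. For each counter, some random walk advances it by one in every step while spreading its load almost evenly over the edges. A fractional solution can thus advance all $s$ counters at once. In contrast, over long stretches, a single walk makes total progress only $O(\sqrt s)$ per step.

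### 4.1. A graph with counters

We use the theorem of Erdős and Sachs [7] in the following form: for all $d,g\ge3$, there is a simple $d$-regular graph with girth at least $g$ and at most $d^g$ vertices.

An *arc* is an edge with a direction. A *labeling* gives each arc $(h,h')$ a vector $\omega(h,h')\in\{-1,1\}^s$, with $\omega(h',h)=-\omega(h,h')$. For a walk $P$, let $\omega(P)$ be the sum of the labels of its arcs.

**Lemma 4.1** *For each $s\ge2$, there is an $80$-regular graph $H$ on at most $80^{s+1}$ vertices, with a labeling such that:*

**(H1)** *$\sum_j|\omega_j(P)|\le5s^{3/2}$ for every walk $P$ with at most $s$ edges;*

**(H2)** *for each $j\in[s]$, there is a set $F_j$ of at least $|E(H)|/4$ arcs, all having $\omega_j=1$, in which every vertex has equal in-degree and out-degree.*

**Proof.** Take $H$ of girth at least $s+1$, and let $n_H$ be its number of vertices. Choose all the signs on all the edges independently and uniformly.

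Cancelling immediate reversals in a walk does not change its label sum. By the girth condition, it therefore suffices to check (H1) for simple paths. There are at most $2\cdot80^{2s+1}$ directed paths with between $1$ and $s$ edges. For such a path $P$ and any $y\in\{-1,1\}^s$, the inner product $\langle y,\omega(P)\rangle$ is a sum of at most $s^2$ independent signs. By Hoeffding's inequality, it exceeds $5s^{3/2}$ with probability at most $e^{-25s/2}$. So (H1) fails with probability at most

$$2\cdot80^{2s+1}\cdot2^s\cdot e^{-25s/2}\ \le\ 160\,e^{-3s}\ <\ 1/2 .$$

Next, fix $j$. The arcs with $\omega_j=1$ form a uniformly random orientation of $H$. Call an orientation *bad* if it contains no set $F_j$ as in (H2). Partition all orientations by their sequence of out-degrees; there are at most $81^{n_H}$ classes.

If two orientations lie in the same class, then the arcs of the first that are reversed in the second have equal in-degree and out-degree at every vertex. So a class that contains a bad orientation lies within Hamming distance $|E(H)|/4$ of that orientation. By Hoeffding's inequality, such a class has probability at most $e^{-|E(H)|/8}=e^{-5n_H}$. Since $n_H\ge\max\{81,s\}$, property (H2) fails for some $j$ with probability at most $s\,(81/e^5)^{n_H}<1/2$. Hence some labeling has both properties. □

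Define a graph $\widehat H$ with vertex set $V(H)\times\mathbb Z_{6s}^{\,s}$. For each edge $hh'$ of $H$ and each $\theta$, join $(h,\theta)$ to $(h',\theta+\omega(h,h'))$. Let $\widehat V$ and $\widehat E$ be its vertex and edge sets.

Counter $j$ is *low* at $(h,\theta)$ if $\theta_j=0$, and *high* if $\theta_j=3s$. A *$j$-crossing* of a walk is a contiguous part of it with counter $j$ low at one end and high at the other.

**Lemma 4.2** *Suppose a walk with $\ell$ edges in $\widehat H$ has, for each $j$, a family of $\kappa_j$ $j$-crossings, no two of which share a step. Then $\sum_j\kappa_j\le5\ell/\sqrt s$.*

**Proof.** Project the walk to $H$. Cut it into $\lfloor\ell/s\rfloor$ *blocks* of $s$ consecutive steps, followed by a shorter remainder.

The sum of $\omega_j$ along a $j$-crossing is congruent to $3s$ modulo $6s$, so its absolute value is at least $3s$. Fewer than $2s$ steps of the crossing lie outside the blocks that it wholly contains. Hence the sum of $|\omega_j(P)|$ over these blocks $P$ is at least $s$. Different crossings in the family for $j$ contain different blocks. By (H1),

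$$s\sum_j\kappa_j\ \le\sum_{\text{blocks } P}\ \sum_j|\omega_j(P)|\ \le\ \frac\ell s\cdot5s^{3/2}.\qquad\Box$$

**Lemma 4.3** *For each $j$, there is a random walk in $\widehat H$ on which counter $j$ is low at some time and high at the end, and such that:*

*(i) each vertex is the starting vertex with probability at most $4/|\widehat V|$;*

*(ii) each edge is traversed at most $36s/|\widehat E|$ times in expectation.*

**Proof.** At each vertex of $H$, match the incoming arcs of $F_j$ to the outgoing ones. This defines a successor permutation of $F_j$. Choose an arc $(h,h')\in F_j$ and a vector $\theta$, independently and uniformly. Start at $(h,\theta)$, and follow the lifts of this arc and its successors.

Every step increases $\theta_j$ by one. So counter $j$ is low after fewer than $6s$ steps, and is high $3s$ steps later. We stop at that point, after fewer than $9s$ steps.

One step permutes the set $F_j\times\mathbb Z_{6s}^{\,s}$ of pairs (next arc, current counters). Hence, if the walk is never stopped, this pair is uniform at every fixed time. Since $F_j$ contains at most one direction of each edge, a given edge of $\widehat H$ is used at a given time with probability at most

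$$\frac1{|F_j|\,(6s)^s}\ \le\ \frac4{|\widehat E|}.$$

Summing over $9s$ steps proves (ii). Part (i) holds because out-degrees in $F_j$ are at most $40$, while $|F_j|\ge10\,|V(H)|$. □

### 4.2. The instances

We verify fractional feasibility by the following observation. If a random walk always joins two given sets, and traverses each edge $e$ at most $x_e$ times in expectation, then every cut separating the sets has $x$-capacity at least $1$.

**Theorem 4.1** *For each $k\ge2$, there is a Group Steiner Forest instance with $k$ pairs, unit edge costs and $2^{O(k\log k)}$ vertices, on which the integrality gap of (2) is at least $\sqrt k/360$.*

**Proof.** Take $\widehat H$ with $s=k$. Let $S_j$ and $T_j$ be the sets of vertices where counter $j$ is low and high, respectively. By Lemma 4.3, setting $x_e=36k/|\widehat E|$ on every edge is feasible. Its cost is $36k$.

Now consider a feasible forest with $C$ edges. Traverse each of its components by a closed walk that uses every edge twice. For each $j$, one of these walks contains a $j$-crossing. Summing Lemma 4.2 over the walks gives $k\le10C/\sqrt k$. Thus $C\ge k^{3/2}/10$. □

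For the rooted problem, a vertex that lies in many groups must be far from the root. To keep this distance small, we let several groups share a counter. Each counter carries the *name* of the group that it currently serves, and the name can change only while the counter is low.

**Theorem 4.2** *For each $k\ge1$, there is a Group Steiner Tree instance with $k$ groups, on an undirected graph with nonnegative edge costs and $2^{O(k^{2/3}\log (2k))}$ vertices, on which the integrality gap of (1) is at least $k^{1/3}/800$.*

**Proof.** The claim is trivial for $k<8$. We prove a gap of $m/400$ when $k=m^3$ and $m\ge2$. For other $k$, take $m=\lfloor k^{1/3}\rfloor\ge k^{1/3}/2$ and repeat some of the groups.

Let $s=m^2$. The vertices are the root $r$ and all pairs $(u,a)$ with $u\in\widehat V$ and $a\in[m]^s$. There are three kinds of edges:

- an edge of cost $1$ between $(u,a)$ and $(u',a)$, whenever $uu'\in\widehat E$;
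- an edge of cost $0$ between $(u,a)$ and $(u,a')$, whenever $a$ and $a'$ differ in exactly one coordinate $j$, and counter $j$ is low at $u$;
- an edge of cost $k$ between $r$ and every other vertex.

The $sm=k$ groups are

$$S_{j,b}=\{(u,a):\ \text{counter } j\text{ is high at } u,\text{ and } a_j=b\},\qquad j\in[s],\ b\in[m].$$

There are at most $1+80^{s+1}(6sm)^s$ vertices, as required.

*A fractional solution.* Assign the following values:

$$x_e=\frac{36s}{|\widehat E|\,m^{s-1}}\ \text{ if } c_e=1,\qquad x_e=1\ \text{ if } c_e=0,\qquad x_e=\frac4{|\widehat V|\,m^s}\ \text{ if } c_e=k.$$

The total cost is $36sm+4k=40k$.

To reach $S_{j,b}$, sample the walk of Lemma 4.3 for counter $j$, and let $u_0$ be its first vertex. Choose $a\in[m]^s$ uniformly and independently. Go from $r$ to $(u_0,a)$, and follow the walk. The first time counter $j$ is low, change $a_j$ to $b$ if it is not $b$ already. The walk then ends in $S_{j,b}$.

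The other $s-1$ names remain uniform and independent of the walk in $\widehat H$. So by Lemma 4.3(ii), each unit-cost edge is traversed at most $x_e$ times in expectation. The same holds for the root edges by Lemma 4.3(i), and at most one zero-cost step is taken. Hence $x$ is feasible.

*Integral solutions.* Consider a group Steiner tree of cost $C$, and delete $r$ from it. Each remaining component was attached to $r$ by its own edge of cost $k$. Take a component with $\ell$ unit-cost edges, and traverse it by a closed walk that uses every edge twice. Dropping the names gives a walk with $2\ell$ edges in $\widehat H$.

Suppose the component meets $n_j\ge1$ of the groups $S_{j,1},\ldots,S_{j,m}$. Mark one visit to each of them. Between two consecutive marked visits the name $a_j$ changes, so counter $j$ is low at some time in between. This gives $n_j-1$ $j$-crossings, no two of which share a step. By Lemma 4.2, the number of groups that the component meets is at most

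$$s+\frac{10\ell}{\sqrt s}\ =\ \frac{k+10\ell}{m}\ \le\ \frac{10}m\,(k+\ell).$$

Summing over the components gives $k\le10C/m$. So $C\ge km/10$, and the gap is at least $m/400$. □

The bidirected version of (1) replaces each edge by two arcs of the same cost, and requires capacity $1$ on the arcs leaving $U$. Its optimum lies between that of (1) and twice that of (1). Its worst-case gap is therefore $\Theta(k^{1/3})$ as well.

### 4.3. Tree packing and multicast

Give the edges capacities $y_e\ge0$, and assume that $r$ lies in no group. Let $\lambda$ be the least capacity of a cut separating $r$ from some group. Let $\tau$ be the largest total weight that can be placed on group Steiner trees so that the trees containing any edge $e$ have total weight at most $y_e$. Clearly $\tau\le\lambda$.

**Corollary 4.1** *Every undirected network with $k$ groups satisfies $\tau\ge\lambda/(144k^{1/3})$. For every $k$, some such network has $\lambda>0$ and $\tau\le800\lambda/k^{1/3}$.*

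**Proof.** Assume $\lambda>0$. By LP duality, there are costs $c\ge0$ with $\sum_ec_ey_e=\tau$ under which every group Steiner tree costs at least $1$. The vector $y/\lambda$ is feasible for (1). Theorem 3.1 then gives $1\le144k^{1/3}\tau/\lambda$.

For the second claim, take the instance of Theorem 4.2, and use an optimal fractional solution as the capacities. Then $\lambda\ge1$. If $C$ is the integral optimum, every packing of total weight $\tau$ satisfies $\tau C\le\sum_ec_ey_e$. Hence $\tau\le800/k^{1/3}$. □

Now add $k$ receivers, where receiver $i$ is fed by one-way links of unbounded capacity from the vertices of $S_i$. As in [1], the best multicast rate from $r$ without coding is the packing number $\tau$. With coding, no rate above the cut bound $\lambda$ is possible. In a directed network, coding achieves the smallest source-to-receiver cut capacity [2]. Splitting the capacity of each edge equally between its two directions therefore achieves rate $\lambda/2$. By Corollary 4.1, the worst-case benefit of coding in this model is $\Theta(k^{1/3})$.
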